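\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Hm}{\mathcal{H}_m}
\newcommand{\Hr}{\mathcal{H}^{\circ}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\lead}{lead}
\DeclareMathOperator{\poly}{poly}

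\title{Euclidean Embeddings of Monophonic Convex Sets\\ and Halfspaces in Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monophonic convexity, where a set of vertices is convex if it is closed under induced paths, serves in learning theory as a graph analogue of Euclidean convexity. We ask whether the analogy is realized by an actual embedding of small dimension, and show that it is. Our main result maps every connected graph of clique number $\omega$ into $\R^{2\omega}$, in polynomial time, so that each component of the complement of each convex set is cut off by a hyperplane. The dimension $2\omega$ is optimal for every $\omega\ge2$. Under this single map, any two disjoint convex sets are linearly separable, and any number of them are separated by a power diagram. For monophonic halfspaces alone we reduce the dimension to their VC-dimension $d$, so their sign rank is always $d$ or $d+1$. As an application, partitions into $k$ convex sets are PAC learnable in polynomial time with worst-case optimal sample complexity, although finding such a partition is NP-hard for $k\ge3$. Geodesic halfspaces, in contrast, can require dimension $n^{\Omega(1)}$ when $\omega$ and the VC-dimension are constant.
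\end{abstract}

\section{Introduction}
We study the relation between convex classifiers on the vertices of a graph and ordinary linear classifiers. Graph convexity has been proposed as a model for node classification because it resembles the convexity of $\R^s$, on which much of learning theory rests \citep{TG21,SHW23,BET24}. The resemblance has so far been used as a guide, and each algorithm has been designed anew for graphs.

The model has been especially successful for induced paths. Let $G=(V,E)$ be a connected graph. A set $C\subseteq V$ is \emph{monophonically convex} (m-convex) if it contains every induced path whose two ends lie in $C$ \citep{FJ86,Duchet88}. It is an \emph{m-halfspace} if $V\setminus C$ is m-convex as well. \citet{BCET25} showed that m-halfspaces share many properties of Euclidean halfspaces: they can be separated efficiently, they have stable compression schemes, and they can be learned at nearly optimal rates.

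In this work we ask whether they \emph{are} Euclidean halfspaces. Can one place the vertices of $G$ in a space of small dimension, once and for all, so that every m-halfspace is cut off by a hyperplane? More ambitiously, can one make \emph{every} two disjoint m-convex sets linearly separable? The second question does not reduce to the first, because disjoint m-convex sets need not be separated by any m-halfspace: the $5$-cycle has no m-halfspaces besides $\varnothing$ and $V$. Nor does either answer follow from learnability, since most classes of constant VC-dimension have no linear representation of small dimension \citep{BES02,AMY16}. We answer both questions positively and determine the dimension that is needed.

\subsection{Contributions}
Throughout, $n=|V|$, $\omega$ is the clique number of $G$, $\Hm(G)$ is the family of m-halfspaces, and $d$ is its VC-dimension. A \emph{flap} is a connected component of the complement of an m-convex set.

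\begin{description}[leftmargin=0in,itemsep=2pt]
\item[An embedding theorem for m-convex sets] (Section~\ref{sec:convex}).
Our main result is a polynomial-time computable map $V\to\Q^{2\omega}$ under which every flap is cut off by a hyperplane, see Theorem~\ref{thm:main}. It follows that every family of pairwise disjoint m-convex sets is classified correctly by a multiclass linear predictor, see Corollary~\ref{cor:power}. The dimension depends neither on $n$ nor on the number of sets. For chordal graphs it drops to $\omega$.

\item[The sign rank of m-halfspaces] (Section~\ref{sec:halfspaces}).
If only the m-halfspaces have to be cut off, then dimension $d$ suffices, and $d$ can be much smaller than $\omega$. Dimension $d-1$ is necessary for every graph. So the sign rank of $\Hm(G)$ is $d$ or $d+1$, see Theorem~\ref{thm:signrank}, and both values occur.

\item[Lower bounds] (Section~\ref{sec:lower}).
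The dimensions $2\omega$ and $\omega$ in Theorem~\ref{thm:main} are exactly optimal for every $\omega\ge2$. Merely separating pairs of disjoint m-convex sets requires dimension $\omega-1$ on every graph and $2\omega-1$ on some graphs. For this weaker task we leave open whether the worst case is $2\omega-1$ or $2\omega$. Neither embedding theorem extends to geodesic convexity, see Proposition~\ref{prop:geodesic}.

\item[Efficient multiclass learning] (Section~\ref{sec:learning}).
Labelings with $k$ m-convex classes are PAC learnable in polynomial time from $\scO\bigl(\frac{k\omega+\log(1/\delta)}{\eps}\bigr)$ samples, and this is optimal in terms of $k$ and $\omega$, see Theorem~\ref{thm:pac}. The learner is a support vector machine run on the embedding.
\end{description}

\subsection{Discussion and related work}
The closest work is that of \citet{BCET25}, which builds on the separation algorithms of \citet{BET24}, \citet{Chepoi24}, and \citet{ENV24}. To run \textsc{Winnow}, they write m-halfspaces as sparse disjunctions of $\poly(n)$ features, which is a linear representation of dimension $\poly(n)$. We know of no earlier bound on the dimension in terms of $\omega$ or $d$ alone. The constraints in our Lemma~\ref{lem:parity} are modeled on the equality and difference constraints of their 2-SAT formula. We do not use their decomposition theorem, and we use their separation algorithm only for the running time in Theorem~\ref{thm:signrank}. Their learners are binary and rely on finding a consistent m-halfspace. For $k\ge3$, even deciding whether $V$ has a partition into $k$ nonempty m-convex sets is NP-hard \citep{GGSS20}. Our learner is improper and avoids this problem.

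Classes of VC-dimension $1$ have sign rank at most $3$ \citep{AHW87}, but already for VC-dimension $2$, and even for maximum classes, the sign rank can be polynomial in the size of the domain \citep{AMY16}. Our geodesic lower bound is derived from the latter example. Abstract convex geometries have affine representations of another kind \citep{KNO05,RR17}, whose dimension is bounded in terms of the size of the ground set or the convex dimension. Monophonic convexity is a convex geometry only on chordal graphs \citep{FJ86}.

Our proofs use several classical tools. If $G$ has no clique separator, then its proper m-convex sets are cliques, and Theorem~\ref{thm:main} is the neighborliness of the moment curve \citep{Gale63}, which was applied to sign rank by \citet{AFR85}. Decomposition along clique separators \citep{Tarjan85} is standard in monophonic convexity \citep{Duchet88,DPS10}. The new step is to glue the pieces, along separators that may intersect and contain one another, without adding a single dimension. The gluing is in the spirit of the ping-pong argument for linear groups. Overlap components, used in Section~\ref{sec:halfspaces}, go back to \citet{FG65}.

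\section{Preliminaries}
\paragraph{Graphs.}
The graph $G=(V,E)$ is simple and connected, with $V=[n]$ and $n\ge2$. For $X\subseteq V$ let $X^c=V\setminus X$, and let $N(X)$ be the set of vertices of $X^c$ with a neighbor in $X$. We identify components with their vertex sets, and the empty set counts as a clique. A set $Q$ is \emph{prime} if $G[Q\setminus K]$ has at most one component for every clique $K$. In polynomial time one can either find a clique violating this condition or conclude that $Q$ is prime \citep{Tarjan85}. A \emph{non-edge} is a pair of distinct nonadjacent vertices, and $\mu(G)$ is the number of non-edges.

\paragraph{Monophonic convexity.}
Cliques are m-convex, and nonempty m-convex sets induce connected subgraphs. We call a nonempty set $F$ a \emph{flap} if $G[F]$ is connected and $N(F)$ is a clique. Thus $F$ is a component of $G-N(F)$. The next lemma shows that this agrees with the definition in the introduction.

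\begin{lemma}[\citealp{Duchet88}]\label{lem:duchet}
A set $C$ is m-convex if and only if every component of $G-C$ is a flap. Consequently, a set $H\notin\{\varnothing,V\}$ is an m-halfspace if and only if $N(H)$ and $N(H^c)$ are cliques.
\end{lemma}

\paragraph{Linear representations.}
A map $f\colon V\to\R^s$ \emph{cuts off} $X\subseteq V$ if some affine function is positive on $f(X)$ and negative on $f(X^c)$. It \emph{separates} pairwise disjoint sets $C_1,\dots,C_k$ if there are affine functions $g_1,\dots,g_k$ such that
\[
g_i(f(v))>g_l(f(v))\qquad\text{for all } i\neq l \text{ and } v\in C_i .
\]
For $k=2$ this is strict linear separability. In general it says that the sets $f(C_i)$ lie in distinct open cells of a power diagram \citep{Aur87}. The \emph{sign rank} of a family of subsets of $V$ is the least rank of a real matrix whose entry $(X,v)$ is positive for $v\in X$ and negative otherwise. It is at least the VC-dimension, and it is at most $s+1$ if some map to $\R^s$ cuts off all members of the family \citep[see][]{AMY16}.

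\section{Embedding monophonically convex sets}\label{sec:convex}
In this section we prove our main result.

\begin{theorem}[Poly-time embedding of m-convex sets]\label{thm:main}
Given $G$, one can compute in polynomial time a map $f\colon V\to\Q^{2\omega}$ that cuts off every flap of $G$. If $G$ is chordal, then $2\omega$ can be replaced by $\omega$.
\end{theorem}

\begin{corollary}[Separation by power diagrams]\label{cor:power}
A map that cuts off every flap separates every family of pairwise disjoint nonempty m-convex sets.
\end{corollary}
\begin{proof}
For a flap $F$, let $\varphi_F$ be an affine function that cuts it off. Given $C_1,\dots,C_k$ and $i\ne j$, let $F_{ji}$ be the component of $G-C_j$ containing $C_i$, and set $g_i=\sum_{j\ne i}\varphi_{F_{ji}}$. For $l\neq i$,
\[
g_i-g_l=\varphi_{F_{li}}-\varphi_{F_{il}}+\sum_{j\ne i,l}\bigl(\varphi_{F_{ji}}-\varphi_{F_{jl}}\bigr).
\]
Evaluate this at $f(v)$ with $v\in C_i$. The first difference is positive, since $v\in F_{li}$ and $v\notin F_{il}$. Each remaining difference is nonnegative, since $v\in F_{ji}$, and $F_{jl}$ is equal to or disjoint from $F_{ji}$.
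\end{proof}

Algorithm~\ref{alg:realize} outlines the construction, using notation that is introduced below. We work with vectors and normalize them to points only at the end. The vertices of a central prime set $Q$ go on the moment curve. Each component $D_j$ of $G-Q$ is embedded recursively, together with its neighborhood $S_j$. It is then attached by a linear map that fixes the vectors of $S_j$ and pulls those of $D_j$ towards the barycenter of $S_j$. The inverse map pulls towards the same barycenter. Hence $D_j$ looks like a single point when seen from $Q$, and $Q\setminus S_j$ looks like a single point when seen from $D_j$. The strength of each pull is a power of an indeterminate $\lambda$, and smaller separators get stronger pulls.

\begin{algorithm}[h]
\caption{\textsc{Realize}}\label{alg:realize}
\DontPrintSemicolon
\KwIn{a connected graph $G$}
\KwOut{a realization of $G$ (Definition~\ref{def:realization})}
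compute the set $Q$ of Lemma~\ref{lem:center} and the pieces $G_j=G[D_j\cup S_j]$, $j\in[r]$\;
\For{$j\in[r]$}{
 run \textsc{Realize}$(G_j)$\;
 change coordinates so that the frame of $D_j$ is the identity, obtaining $f_j$\;
}
choose $m_1,\dots,m_r$ as in \eqref{eq:m}, and let $P_j=P_{S_j,m_j}$\;
\Return $f$, where $f(v)=\gamma(v)$ on $Q$ and $f(v)=P_j^{\,j}f_j(v)$ on $D_j$\;
\end{algorithm}

\subsection{A balanced decomposition}
We choose $Q$ so that the recursion has logarithmic depth. This is what keeps the coordinates short.

\begin{lemma}\label{lem:center}
In polynomial time one can find a nonempty prime m-convex set $Q$ such that $\mu(G[D\cup N(D)])\le\mu(G)/2$ for every component $D$ of $G-Q$. If $G$ is complete, one can take $Q=V$.
\end{lemma}
\begin{proof}
Call a flap \emph{light} if it satisfies the inequality. Starting from $Q=V$, we maintain that all components of $G-Q$ are light flaps. In particular, $Q$ is m-convex. If $Q$ is prime we stop. Otherwise take a clique $K\subseteq Q$ and vertices $x,y$ in different components of $G[Q\setminus K]$. An induced $(x,y)$-path of $G-K$ would lie in $Q$, so $x$ and $y$ belong to different components $D_x,D_y$ of $G-K$. Both are flaps. The sets $D_x\cup N(D_x)$ and $D_y\cup N(D_y)$ meet in a clique and so share no non-edge. Hence one of the two flaps, say $D_x$, is light.

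Replace $Q$ by $Q\setminus D_x$, which is smaller and contains $y$. Each old component avoids $K$, so it is either contained in $D_x$, or disjoint from and nonadjacent to $D_x$. The new components are therefore $D_x$ and some of the old ones.
\end{proof}

Fix such a set $Q$, and let $D_1,\dots,D_r$ be the components of $G-Q$. Let $S_j=N(D_j)$, $V_j=D_j\cup S_j$, and $G_j=G[V_j]$. Each $S_j$ is a nonempty clique in $Q$, each \emph{piece} $G_j$ is connected, and $D_j$ is a flap of $G_j$ with neighborhood $S_j$. For $v\notin V_j$ define
\[
T_j(v)=\begin{cases}S_i&\text{if } v\in D_i \text{ and } S_i\subseteq S_j,\\ S_j&\text{otherwise.}\end{cases}
\]
This is a nonempty subset of $S_j$, and it stands in for $v$ inside $G_j$.

\begin{lemma}\label{lem:flaps}
Let $F$ be a flap of $G$ and $K=N(F)$. Then one of the following holds.
\begin{enumerate}[(A)]
\item $K\subseteq Q$ and $F=(Q\setminus K)\cup\bigcup_{i:\,S_i\not\subseteq K}D_i$.
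\item For some $j$, the set $F\cap V_j$ is a flap of $G_j$ whose neighborhood in $G_j$ is $K$, and a vertex $v\notin V_j$ lies in $F$ if and only if $T_j(v)$ meets $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $F\cap Q=\varnothing$, then $F$ is contained in some $D_j$, and (B) holds. Assume $F\cap Q\ne\varnothing$. Since $F$ is a component of $G-K$ and $Q$ is prime, $F\cap Q=Q\setminus K$. A component $D_i$ that avoids $K$ is contained in $F$ or disjoint from it. As $G[F]$ is connected and meets $Q$, the former happens exactly when $S_i$ meets $F$. If $K\subseteq Q$, this gives (A).

Otherwise $K$ contains a vertex $u$ of some $D_j$, and hence $K\subseteq V_j$. The vertex $u$ has a neighbor in $F\cap V_j$, and $F$ meets $Q$, so $F$ meets $S_j$. A path of $G[F]$ can leave and reenter $V_j$ only through the clique $S_j$, so $G[F\cap V_j]$ is connected. Its neighborhood in $G_j$ is contained in $K$. It is all of $K$, because vertices of $K\cap D_j$ have all their neighbors in $V_j$, and vertices of $K\cap S_j$ are adjacent to $F\cap S_j$.

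Now let $v\notin V_j$. If $v\in D_i$ with $S_i\subseteq S_j$, then the last assertion of (B) was shown in the first paragraph. In all other cases $T_j(v)=S_j$ meets $F$, and we must show $v\in F$. If $v\in Q$, this holds because $Q\setminus S_j\subseteq Q\setminus K\subseteq F$. If $v\in D_i$ with $S_i\not\subseteq S_j$, it holds because $S_i$ meets $Q\setminus S_j\subseteq F$.
\end{proof}

\subsection{The gluing maps}
We fix vectors $\gamma(v)\in\Z^L$ for $v\in V$, a linear functional $\one$, a linear functional $h_K$ for each clique $K$, and a linear functional $p_S$ and a vector $w_S$ for each nonempty clique $S$. All of them are integral, and they satisfy:
\begin{itemize}[leftmargin=.55in]
\item[(M1)] $\one(\gamma(v))=1$ for all $v$;
\item[(M2)] $h_K(\gamma(v))=0$ if $v\in K$, and $h_K(\gamma(v))>0$ if $v\notin K$ and $K\cup\{v\}$ is contained in a prime set;
\item[(M3)] $p_S(\gamma(v))=0$ if $v\in S$, while $p_S(w_S)=1$ and $h_S(w_S)=0$.
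\end{itemize}

For an arbitrary graph take $L=2\omega+1$ and $\gamma(v)=(1,v,\dots,v^{2\omega})$, with unit vectors $e_0,\dots,e_{2\omega}$. We identify a polynomial of degree at most $2\omega$ with the functional given by its coefficients, which sends $\gamma(v)$ to the value of the polynomial at $v$. Let $\one$ be the constant polynomial $1$, let $p_K(t)=\prod_{u\in K}(t-u)$, and let $h_K=p_K^2$. Finally let $w_S=e_{|S|}-a\,e_{2|S|}$, where $a$ is the coefficient of $t^{|S|}$ in $h_S$. Property (M3) holds because $p_S$ and $h_S$ are monic of degrees $|S|$ and $2|S|$.

For a chordal graph take $L=\omega+1$, with unit vectors $e_0,\dots,e_\omega$, and compute a proper coloring $c\colon V\to[\omega]$. Let $\gamma(v)=e_{c(v)}$, $\one(x)=\sum_i x_i$, $h_K(x)=\sum_{i\in[\omega]\setminus c(K)}x_i$, $p_S(x)=x_0$, and $w_S=e_0$. Property (M2) holds because the prime sets of a chordal graph are cliques \citep{Dirac61}.

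These data are chosen once for the input graph and are used unchanged for all its induced subgraphs. We write $b_S=\sum_{u\in S}\gamma(u)$.

From now on, vectors and matrices have entries in $\Z[\lambda]$. Their degree is the largest degree of an entry, with $\deg0=-\infty$. For a vector $x\ne0$, let $\lead x\in\Z^L$ be the coefficient of $\lambda^{\deg x}$ in $x$. For a nonzero vector $z$ and an integer $m\ge0$, we write $x\approx_m z$ if
\[
x=\beta z+y,\quad\text{where $\beta\in\Z[\lambda]$ has positive leading coefficient and }\deg y<\deg\beta-m .
\]
Two properties are immediate. First, if $x\approx_m z$, then $x\neq0$ and $\lead x$ is a positive multiple of $\lead z$. Second, for an invertible matrix $M$,
\begin{equation}\label{eq:apply}
x\approx_m z\ \text{ and }\ \deg M\le m\quad\Longrightarrow\quad Mx\approx_0Mz .
\end{equation}

\begin{lemma}\label{lem:pull}
For every nonempty clique $S$ and every $m\ge0$ there is a matrix $P=P_{S,m}$, invertible over $\Z[\lambda]$, such that for every integer $q\ne0$:
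\begin{enumerate}[(1)]
\item $P^q\gamma(u)=\gamma(u)$ for all $u\in S$, and $\deg P^q\le m+2$;
\item if $x\ne0$ and $h_S(\lead x)>0$, then $P^qx\approx_m b_S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a matrix $X$ by $Xx=h_S(x)\,w_S+\lambda^mp_S(x)\,b_S$. By (M2) and (M3) we have $X\gamma(u)=0$ for $u\in S$, and $Xw_S=\lambda^mb_S$. Hence $X^2x=\lambda^mh_S(x)\,b_S$ and $X^3=0$. Let $P=\exp(2\lambda X)$, so that $P^q=I+2q\lambda X+2q^2\lambda^2X^2$ for all $q\in\Z$. This proves (1). Moreover $P^qx=\beta b_S+y$ with
\[
\beta=2q^2\lambda^{m+2}h_S(x)+2q\lambda^{m+1}p_S(x),\qquad y=x+2q\lambda h_S(x)\,w_S .
\]
If $h_S(\lead x)>0$, then $\beta$ has degree $\deg x+m+2$ and positive leading coefficient, whereas $\deg y\le\deg x+1$. This proves (2).
\end{proof}

\subsection{Realizations}
The induction provides each flap with a coordinate system in which the flap is easy to recognize.

\begin{definition}\label{def:realization}
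A \emph{realization} of $G$ consists of a map $f\colon V\to\Z[\lambda]^L$ and, for each flap $F$, a matrix $M_F$ invertible over $\Z[\lambda]$, called the \emph{frame} of $F$. With $K=N(F)$ and $x_v=M_Ff(v)$, we require:
\begin{itemize}[leftmargin=.55in]
\item[(R1)] $x_v=\gamma(v)$ for all $v\in K$;
\item[(R2)] $x_v\ne0$ and $\one(\lead x_v)>0$ for all $v\in V$;
\item[(R3)] $h_K(\lead x_v)>0$ for $v\in F$, and $h_K(\lead x_v)=0$ for $v\notin F$.
\end{itemize}
The realization has \emph{cost at most} $c$ if all frames and their inverses have degree at most $c$.
\end{definition}

\begin{proposition}\label{prop:glue}
If each piece $G_j$ has a realization of cost at most $c_j$, then $G$ has a realization of cost at most $6\sum_{j=1}^r(c_j+1)$, in which the frame of $V$ is the identity.
\end{proposition}
\begin{proof}
In the realization of $G_j$, multiply all vectors on the left by the frame of $D_j$, and multiply all frames on the right by its inverse. This gives a realization of cost at most $B_j=2c_j$ in which the frame of $D_j$ is the identity. Let $f_j$ be its map. By (R1) and (R3),
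\begin{equation}\label{eq:normal}
f_j(u)=\gamma(u)\ \text{ for }u\in S_j,\qquad h_{S_j}(\lead f_j(v))>0\ \text{ for }v\in D_j .
\end{equation}
Set
\begin{equation}\label{eq:m}
B=\sum_{i=1}^r(B_i+2),\qquad m_j=B+\sum_{i:\,S_i\supsetneq S_j}(B_i+2),\qquad P_j=P_{S_j,m_j}.
\end{equation}
Then $B_j\le m_j\le2B$. If $S_i=S_j$, then $P_i=P_j$. If $S_i\subsetneq S_j$, then $m_i\ge m_j+B_j+2$.

Define $f(v)=\gamma(v)$ for $v\in Q$, and $f(v)=P_j^{\,j}f_j(v)$ for $v\in D_j$, where $P_j^{\,j}$ is the $j$-th power of $P_j$. By \eqref{eq:normal} and Lemma~\ref{lem:pull}, the second formula is valid on all of $V_j$, and
\begin{equation}\label{eq:outside}
f(v)\approx_{m_j}b_{S_j}\qquad\text{for }v\in D_j .
\end{equation}
Let $F$ be a flap of $G$ and $K=N(F)$. We define its frame according to Lemma~\ref{lem:flaps}.

\textbf{Case (A).} This includes $F=V$. Take $M_F=I$. Then (R1) holds because $K\subseteq Q$. The vector $\lead f(v)$ equals $\gamma(v)$ for $v\in Q$, and is a positive multiple of $b_{S_i}$ for $v\in D_i$. So (M1) gives (R2). Since $Q$ is prime, (M2) shows that $h_K(\lead f(v))$ is positive if $v\in Q\setminus K$ or if $v\in D_i$ with $S_i\not\subseteq K$, and is zero otherwise. This is (R3).

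\textbf{Case (B).} Let $M$ be the frame of $F\cap V_j$ in the normalized realization of $G_j$, and take $M_F=MP_j^{-j}$. This matrix and its inverse have degree at most $B_j+m_j+2\le3B$, which is the claimed cost. For $v\in V_j$ we have $x_v=Mf_j(v)$, so (R1)--(R3) hold on $V_j$. We claim that
\begin{equation}\label{eq:claim}
x_v\approx_0Mb_{T_j(v)}\qquad\text{for all }v\notin V_j .
\end{equation}
There are three possibilities.
\begin{enumerate}[(i)]
\item Suppose $v\in Q\setminus S_j$, or $v\in D_i$ with $S_i\not\subseteq S_j$. Then $h_{S_j}(\lead f(v))>0$ by (M2) and \eqref{eq:outside}. Lemma~\ref{lem:pull} gives $P_j^{-j}f(v)\approx_{m_j}b_{S_j}$. Since $\deg M\le B_j\le m_j$, the claim follows from \eqref{eq:apply}.
\item Suppose $v\in D_i$ with $S_i=S_j$ and $i\ne j$. Then $P_j^{-j}f(v)=P_j^{\,i-j}f_i(v)\approx_{m_j}b_{S_j}$ by \eqref{eq:normal} and Lemma~\ref{lem:pull}. We conclude as in (i).
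\item Suppose $v\in D_i$ with $S_i\subsetneq S_j$. Then $\deg M_F\le B_j+m_j+2\le m_i$, so \eqref{eq:outside} and \eqref{eq:apply} give $x_v\approx_0M_Fb_{S_i}$. As $P_j$ fixes $b_{S_i}$, we have $M_Fb_{S_i}=Mb_{S_i}$.
\end{enumerate}

Now fix $v\notin V_j$ and let $T=T_j(v)\subseteq S_j$, so that $Mb_T=\sum_{u\in T}x_u$. Let $T'$ be the set of those $u\in T$ for which $\deg x_u$ is largest. By (R2) on $V_j$, the leading terms of these vectors do not cancel. So \eqref{eq:claim} shows that $\lead x_v$ is a positive multiple of $\sum_{u\in T'}\lead x_u$, and (R2) holds at $v$.

If $v\notin F$, then $T\cap F=\varnothing$ by Lemma~\ref{lem:flaps}, and $h_K$ vanishes on every term of this sum. If $v\in F$, then the clique $T$ meets $F$, and so $T\subseteq F\cup K$. By (R1), the vectors $x_u$ with $u\in K$ have degree $0$. Hence $T'$ meets $F$, and $h_K$ is positive on one term and nonnegative on the others. This proves (R3) at $v$.
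\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
A complete graph has no pieces, and Proposition~\ref{prop:glue} applies to it with $r=0$. By Lemma~\ref{lem:center} and induction on $\mu(G)$, every connected graph has a realization, which is the one built by \textsc{Realize}.

We first bound its size. Each recursive call halves the number of non-edges, so the recursion has depth at most $2\log_2n$. The graphs at any one depth have disjoint sets of non-edges. Thus at most $n^2$ of them are not complete, and each of these has at most $n$ pieces. The total number of calls is therefore $\poly(n)$. By Proposition~\ref{prop:glue}, the cost is at most this number times $6^{2\log_2n}$, so all exponents $m_j$ are $\poly(n)$.

Every frame is a product of matrices $P_{S,m}^q$ with $|q|\le n$, and every $f(v)$ is such a product applied to $\gamma(v)$. If the pieces need at most $\ell$ factors, then $G$ needs at most $2\ell+1$. Hence $\scO(n^2)$ factors suffice. Each factor has polynomial degree and coefficients with $\poly(n)$ bits, so the same is true of the products, uniformly over all flaps. There may be exponentially many flaps, but a call needs only the frames of its sets $D_j$. The frame of a given flap is found by following Lemma~\ref{lem:flaps} down one branch of the recursion. So \textsc{Realize} runs in polynomial time.

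It remains to eliminate $\lambda$. Substitute $\lambda=\tau^2$, and for a flap $F$ with $K=N(F)$ consider the functional
\[
\varphi_F=(\tau h_K-\one)\circ M_F .
\]
Let $v\in V$, and let $e$ be the degree of $x_v=M_Ff(v)$ in $\lambda$. By (R2), $\one(x_v)$ has degree $2e$ in $\tau$ and positive leading coefficient. By (R3), $\tau h_K(x_v)$ has degree $2e+1$ and positive leading coefficient if $v\in F$, and has degree at most $2e-1$ otherwise. So the integer polynomial $\varphi_F(f(v))$ has positive leading coefficient for $v\in F$, and negative leading coefficient for $v\notin F$. Since $M_V=I$, the polynomial $\one(f(v))$ has positive leading coefficient as well.

The estimates above give a computable bound $\Lambda=2^{\poly(n)}$ on the absolute values of the coefficients of all these polynomials. At $\tau=\Lambda+2$, each of them has the sign of its leading coefficient. For this $\tau$, the points $f(v)/\one(f(v))$ lie in the affine hyperplane $\{x:\one(x)=1\}\cong\Q^{L-1}$, and $\varphi_F$ cuts off $F$. Since $L-1$ is $2\omega$ in general and $\omega$ for chordal graphs, the theorem follows. \qed

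\section{The sign rank of monophonic halfspaces}\label{sec:halfspaces}
Every nonempty m-halfspace is a flap, so Theorem~\ref{thm:main} applies to $\Hm(G)$. However, a graph with large cliques may have very few m-halfspaces. Here we obtain a dimension that is within one of the optimum on every graph.

\begin{theorem}[Sign rank of m-halfspaces]\label{thm:signrank}
Given $G$, one can compute in polynomial time a map $V\to\Q^d$ that cuts off every m-halfspace. In particular, the sign rank of $\Hm(G)$ is $d$ or $d+1$.
\end{theorem}

Fix a root $v_0\in V$, and let $\Hr$ be the family of nonempty m-halfspaces that avoid $v_0$. It suffices to cut off the members of $\Hr$. If there are none, a constant map will do. Otherwise $d\ge2$, since $\varnothing,V,H,H^c$ shatter two vertices for any $H\in\Hr$. We represent the members of $\Hr$ by balls in $\R^{d-1}$, and then lift to a paraboloid.

\subsection{Overlapping halfspaces}
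Two sets \emph{overlap} if they intersect and neither contains the other. A \emph{class} is a connected component of the overlap relation on $\Hr$. It is \emph{large} if it has at least two members. We write $U(\cX)$ for the union of a class $\cX$. Let $W(H)=N(H)\cup N(H^c)$ be the set of ends of the edges leaving $H$, and let $\chi_H$ be $+1$ on $H$ and $-1$ on $H^c$.

\begin{lemma}\label{lem:overlap}
If $H,H'\in\Hr$ overlap, then $W(H)=W(H')$.
\end{lemma}
\begin{proof}
As both sets avoid $v_0$, each of $H,H^c$ meets each of $H',H'^c$. Let $x\in W(H)$. Complementation does not change $W$, so we may assume $x\in H\cap H'$. The connected graph $G[H'^c]$ meets both $H$ and $H^c$, and so contains a vertex $x'\in N(H^c)$. Both $x$ and $x'$ lie in the clique $N(H^c)$. Thus $xx'$ is an edge leaving $H'$, and $x\in W(H')$. The other inclusion is symmetric.
\end{proof}

\begin{lemma}\label{lem:parity}
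For each class $\cX$ there is a map $x\colon U(\cX)\to\{0,\pm e_1,\dots,\pm e_{d-1}\}\subseteq\R^{d-1}$ with the following property. For every $H\in\cX$ there is $\sigma\in\{\pm1\}^{d-1}$ such that
\[
\|x(v)-\sigma\|^2\le d-1\ \text{ for }v\in H,\qquad\|x(v)-\sigma\|^2=d+2\ \text{ for }v\in U(\cX)\setminus H .
\]
Up to padding with zeros, $x$ can be computed in polynomial time from $U(\cX)$ and one member of $\cX$.
\end{lemma}
\begin{proof}
Fix $H_0\in\cX$ and let $W=W(H_0)$. Consider the following constraints on $\chi\colon V\to\{\pm1\}$:
\begin{align*}
\chi(u)&=\chi(v)&&\text{for every edge $uv$ with an end outside $W$,}\\
\chi(u)&=-\chi(v)&&\text{for every non-edge $uv$ inside $W$.}
\end{align*}
By Lemmas~\ref{lem:duchet} and~\ref{lem:overlap}, $\chi_H$ is a solution for every $H\in\cX$. Conversely, if $\chi_H$ is a solution for some $H\subseteq V$, then $N(H^c)$ and $N(H)$ are contained in the cliques $W\cap H$ and $W\setminus H$. So $H$ is an m-halfspace.

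Let $Y_0,\dots,Y_{k-1}$ be the components of the graph on $V$ formed by the constrained pairs, with $v_0\in Y_0$. The solutions are exactly the functions obtained by multiplying $\chi_{H_0}$ by an arbitrary sign $\sigma_i$ on each $Y_i$. A set with one vertex from each $Y_i$ is therefore shattered, and $k\le d$. For $v\in U(\cX)$, put $x(v)=0$ if $v\in Y_0$, and $x(v)=\chi_{H_0}(v)\,e_i$ if $v\in Y_i$ with $i\ge1$.

Let $H\in\cX$ have signs $\sigma_0,\dots,\sigma_{k-1}$, and let $\sigma=(\sigma_1,\dots,\sigma_{k-1},1,\dots,1)$. Since $v_0\notin H\cup H_0$, we have $\sigma_0=1$. So all members of $\cX$ agree on $Y_0$. Thus every $v\in U(\cX)\cap Y_0$ lies in $H$, and it satisfies $\|x(v)-\sigma\|^2=d-1$. Every other $v\in U(\cX)$ satisfies $\|x(v)-\sigma\|^2=d-2\chi_H(v)$.
\end{proof}

Let $\cL$ consist of $V$, all singletons, and the unions of all classes. The next lemma is a standard fact about overlap components, which we prove for completeness.

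\begin{lemma}\label{lem:laminar}
No two members of $\cL$ overlap, so $\cL$ forms a tree under inclusion, with root $V$ and the singletons as leaves. Every member of a large class $\cX$ is a union of children of $U(\cX)$. Distinct large classes have distinct unions.
\end{lemma}
\begin{proof}
Suppose that a set $Y$ overlaps no member of a class $\cX$. If $Y$ contains $H\in\cX$, and $H'\in\cX$ overlaps $H$, then $H'$ meets $Y$ and does not contain it, so $H'\subseteq Y$. Consequently:
\begin{itemize}
\item[$(*)$] if $Y$ contains a member of $\cX$, then $Y\supseteq U(\cX)$; otherwise each member of $\cX$ contains $Y$ or is disjoint from it.
\end{itemize}
In both cases $Y$ does not overlap $U(\cX)$. Taking $Y\in\Hr\setminus\cX$, we see that no member of $\cL$ overlaps a member of $\Hr$. So we may also take $Y\in\cL$, which gives the first two assertions.

Finally, let $\cX\ne\cY$ be large classes with the same union. None of their members equals this union. Take an inclusion-maximal $Y\in\cY$. Applying $(*)$ twice gives $Y\subseteq H\subseteq Y'$ with $H\in\cX$ and $Y'\in\cY$. Then $Y=H$, a contradiction.
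\end{proof}

\subsection{Proof of Theorem~\ref{thm:signrank}}
Let $\eta=1/(4n^2)$ and $\xi=\eta/(20n)$. We assign a point $o(U)\in\R^{d-1}$ to each $U\in\cL$, starting with $o(V)=0$. Suppose that $U$ has depth $t$ and children $U_1,\dots,U_q$. If $U$ is the union of a large class, let $a_j=x(v_j)$, where $v_j\in U_j$ is arbitrary and $x$ is the map of Lemma~\ref{lem:parity}. Otherwise let $a_j=0$. Put
\[
o(U_j)=o(U)+\xi^t\,(a_j+j\eta\,e_1),
\]
and let $g(v)=o(\{v\})$.

The vectors $a_j+j\eta e_1$ have norm at most $2$ and pairwise distances at least $\eta$. Summing a geometric series, every descendant $Z$ of $U$ satisfies $\|o(Z)-o(U)\|\le3\xi^t$. If $v\notin U$, then $U$ and $\{v\}$ lie under different children of a node of some depth $s\le t-1$, and so
\[
\|g(v)-o(U)\|\ge\xi^s(\eta-6\xi)\ge\xi^{t-1}\eta/2=10n\,\xi^t .
\]
Hence the sphere of radius $4\xi^t$ about $o(U)$ has $g(U)$ strictly inside and $g(U^c)$ strictly outside. This handles every $H\in\Hr$ that forms a class by itself.

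Now let $H$ belong to a large class whose union $U$ has depth $t$. Take $\sigma$ from Lemma~\ref{lem:parity}, and write $z(v)=(g(v)-o(U))/\xi^t$ and $\rho=\sqrt{d-1}+\frac1{2n}$. For $v\in U_j$ we have $\|z(v)-x(v_j)\|\le n\eta+3\xi<\frac1{2n}$, and by Lemma~\ref{lem:laminar}, $v\in H$ if and only if $v_j\in H$. Since $2\le d\le n$, we have $\sqrt{d+2}-\sqrt{d-1}\ge 1/\sqrt d\ge1/n$. Therefore $\|z(v)-\sigma\|<\rho$ for $v\in H$, and $\|z(v)-\sigma\|>\rho$ for $v\in U\setminus H$. For $v\notin U$ we have $\|z(v)-\sigma\|\ge10n-\sqrt{d-1}>\rho$. So again some sphere has $g(H)$ strictly inside and $g(H^c)$ strictly outside.

The squared distance from $g(v)$ to a fixed center is an affine function of $f(v)=(g(v),\|g(v)\|^2)\in\Q^d$. Thus $f$ cuts off every m-halfspace.

\paragraph{Running time.}
The coordinates have $\poly(n)$ bits. We need not know $d$, as unused coordinates are zero and can be omitted. It remains to compute $\cL$, together with one member and the union of each large class.

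Given $A,B\subseteq V$, one can find in polynomial time an m-halfspace that contains $A$ and avoids $B$, if one exists \citep{BCET25}. With $\scO(n^6)$ such calls we obtain a family $\cS\subseteq\Hr$ with the following property: for every $H\in\Hr$ and every set $Z$ of at most six vertices that meets $H$, some member of $\cS$ agrees with $H$ on $Z$. We call it a \emph{substitute} for $H$ on $Z$.

An overlap is witnessed by three vertices. In a chain of overlaps between two members of $\cS$, replace each inner set by a substitute on the witnesses of its two overlaps. The result is again a chain of overlaps. So $\cX\cap\cS$ is connected under overlap for every large class $\cX$. Moreover, if $v\in H\in\cX$ and $H'$ overlaps $H$, we can choose the three witnesses to include $v$. The substitutes for $H$ and $H'$ on them overlap each other, and overlap $H'$ and $H$ respectively. Hence $\cX\cap\cS$ has at least two members and union $U(\cX)$. The overlap components of $\cS$ of size at least two thus provide the required data for all large classes.

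Any remaining member of $\cL$, other than $V$ and the singletons, is a set $H\in\Hr$ that overlaps no member of $\Hr$ and is not the union of a large class. Take $u,v$ in different children of $H$. Every $H'\in\Hr$ containing $u$ and $v$ contains $H$. Indeed, otherwise $H'\subsetneq H$, and by $(*)$ the union of the class of $H'$ would be a proper subset of $H$ in $\cL$ that contains $u$ and $v$. Using substitutes on triples, we see that $H$ is the intersection of the members of $\cS$ containing $u$ and $v$. We compute this intersection for all pairs $u,v$, and keep it if it lies in $\Hr$ and overlaps no member of $\cS$, or equivalently of $\Hr$. \qed

\begin{remark}
Both values of the sign rank occur for every $d\ge2$. The complete graph on $d$ vertices has VC-dimension and sign rank $d$. Next, consider the complete multipartite graph with parts $\{u_i,u_i'\}$, $i\in[d]$. Its m-halfspaces are $\varnothing$, $V$, and the $2^d$ maximal cliques, so the VC-dimension is $d$. Suppose that the sign rank is $d$, as witnessed by vectors $f(v)\in\R^d$ and linear functionals. As $V$ is an m-halfspace, we can rescale the vectors to lie in an affine hyperplane. Then there is a nontrivial relation $\sum_i\alpha_i(f(u_i)-f(u_i'))=0$. The functional of the maximal clique that contains $u_i$ exactly when $\alpha_i\ge0$ is positive on the left-hand side, a contradiction.
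\end{remark}

\section{Lower bounds}\label{sec:lower}
In this section we show that the dimensions in Theorem~\ref{thm:main} cannot be reduced, and that induced paths cannot be replaced by shortest paths.

\paragraph{Monophonic convexity.}
The obstructions already come from cliques. The case $a=\omega$ of part (2) below is the classical obstruction of \citet{vK33} and Flores to embedding a simplicial complex, and we include a short proof.

\begin{proposition}[Optimality of the dimension]\label{prop:lower}
Let $\omega\ge2$.
\begin{enumerate}[(1)]
\item There is a graph of clique number $\omega$ whose flaps are not all cut off by any map to $\R^{2\omega-1}$.
\item Suppose that $G$ contains the complete multipartite graph with $a$ parts of size $3$ and $\omega-a$ parts of size $1$. If $f\colon V\to\R^s$ separates every two disjoint nonempty m-convex sets, then $s\ge\omega+a-1$.
\end{enumerate}
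\end{proposition}
\begin{proof}
(1) Take the complete $\omega$-partite graph with parts of size $q\ge2$. It has $q^\omega$ maximal cliques, and the complement of each is a flap. Suppose that a map to $\R^{2\omega-1}$ cuts off all of them. After a small perturbation the points are distinct and in general position. For fixed $s$ and $k$, a set of $n$ points in general position in $\R^s$ has $\scO(n^{\lfloor s/2\rfloor})$ subsets of size at most $k$ that are cut off by hyperplanes \citep{CS89}. Thus $q^\omega=\scO(q^{\omega-1})$, which fails for large $q$.

(2) Let $Y$ be the space of real functions on the vertices of the multipartite graph that sum to zero on each part of size $3$. It has dimension $\omega+a$. For $y\in Y$, obtain $\alpha(y)$ by subtracting, on each part of size $3$, the median of the three values. The map $\alpha$ is odd and continuous, and $\alpha(y)\ne0$ for $y\neq0$. If $s+1\le\omega+a-1$, then by the Borsuk--Ulam theorem some unit vector $y$ satisfies $\sum_v\alpha(y)_v\,(1,f(v))=0$. So the positive and the negative support of $\alpha(y)$ are nonempty, and their images have intersecting convex hulls. Each support has at most one vertex in each part. They are therefore disjoint cliques that $f$ does not separate.
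\end{proof}

With $a=0$ we get the bound $\omega-1$ for every graph, and with $a=\omega$ the bound $2\omega-1$. With $a=1$ the multipartite graph is chordal, so by Corollary~\ref{cor:power} the chordal case of Theorem~\ref{thm:main} is optimal too.

\paragraph{Geodesic convexity.}
A \emph{geodesic halfspace} is a set $H$ such that $H$ and $H^c$ are closed under shortest paths.

\begin{proposition}\label{prop:geodesic}
For infinitely many $n$ there is a bipartite graph on $n$ vertices whose geodesic halfspaces have VC-dimension at most $7$ and sign rank $\Omega(n^{1/4}/\log n)$.
\end{proposition}
\begin{proof}
Take a projective plane with $p$ points, order each line linearly, and let $\mathcal I$ be the family of all intervals of lines, including the empty one. \citet[Theorem~8]{AMY16} show that $\mathcal I$ has VC-dimension $2$ and size $n=1+p+\binom p2$, and that for suitable orders its sign rank is $\Omega(\sqrt p/\log p)$.

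Join two intervals if their symmetric difference is a single point. This graph is bipartite. The distance between $I$ and $J$ is $|I\triangle J|$, since we can shrink $I$ to $I\cap J$ and then grow it to $J$. So for each point $x$, the set $H_x=\{I:x\in I\}$ is a geodesic halfspace. This gives the bound on the sign rank, which is invariant under transposition.

Conversely, let $H$ be a nontrivial geodesic halfspace, and take an edge $IJ$ with $I\in H$, $J\notin H$, and $I\triangle J=\{x\}$. Every vertex that agrees with $I$ on $x$ has a shortest path to $J$ through $I$, and so lies in $H$. By symmetry, $H$ is $H_x$ or its complement. Suppose that eight vertices are shattered, and index them by $\{0,1\}^3$. The three halfspaces that realize the three coordinates then yield three points shattered by $\mathcal I$, a contradiction.
\end{proof}

\section{Supervised learning of convex partitions}\label{sec:learning}
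A labeling $c\colon V\to[k]$ is \emph{m-convex} if each set $c^{-1}(i)$ is m-convex. In the realizable PAC setting, the learner receives $G$ and independent examples $(v,c(v))$, where $c$ is an unknown m-convex labeling and $v$ follows an unknown distribution. With probability at least $1-\delta$, it must output a predictor $V\to[k]$ of error at most $\eps$. The predictor need not be m-convex.

\begin{theorem}[Poly-time multiclass PAC]\label{thm:pac}
For every $k\ge2$, m-convex labelings are PAC learnable from $\scO\bigl(\frac{k\omega+\log(1/\delta)}{\eps}\bigr)$ samples, in time polynomial in $n$, $k$, and the sample size. For all $k,\omega\ge2$ there is a graph on which this many samples are necessary, up to a constant factor, for all sufficiently small $\eps$ and $\delta$.
\end{theorem}
\begin{proof}
Compute the map $f$ of Theorem~\ref{thm:main}, and let $\hat f(v)=(1,f(v))$ and $\ell=k(2\omega+1)$. We run the hard-margin multiclass support vector machine \citep{CS01}. An example $(v,i)$ imposes on $\theta=(\theta_1,\dots,\theta_k)\in\R^\ell$ the constraints $\langle\theta_i-\theta_l,\hat f(v)\rangle\ge1$ for all $l\ne i$. These are feasible: rescale the functions given by Corollary~\ref{cor:power}, and use very negative constants for the empty classes. The learner finds the feasible $\theta$ of least norm, which takes polynomial time \citep{KTK80}. It predicts a label $i$ that maximizes $\langle\theta_i,\hat f(v)\rangle$.

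The optimum is a nonnegative combination of the normals of the tight constraints, and by Carath\'eodory's theorem $\ell$ of them suffice. So every sample $X$ has a subset of at most $\ell$ examples with the same optimum. Let $\kappa(X)$ be the first such subset in a fixed order. Any $X'$ with $\kappa(X)\subseteq X'\subseteq X$ has that optimum too, whence $\kappa(X')=\kappa(X)$. Thus $\kappa$ is a stable compression scheme of size $\ell$. By \citet[Theorem~15]{BHMZ20}, such a scheme for a binary problem has error at most $\eps$, with probability $1-\delta$, after $\scO((\ell+\log(1/\delta))/\eps)$ samples. We apply this on the domain $\{(v,c(v)):v\in V\}$, with all labels positive, to the classifier that accepts an example when $\theta$ satisfies its constraints. Accepted examples are predicted correctly, and the upper bound follows.

For the lower bound, take the complete $\omega$-partite graph with parts of size $k$. A labeling that is bijective on each part is m-convex, because its classes are cliques. Fix one, and choose $\lfloor k/2\rfloor$ disjoint pairs of vertices in each part. The labels within these pairs can be swapped independently. Taking one vertex from each pair gives $\omega\lfloor k/2\rfloor$ vertices with two possible labels each, and all combinations occur. This is a binary problem of VC-dimension $d'=\omega\lfloor k/2\rfloor\ge2$, which requires $\Omega((d'+\log(1/\delta))/\eps)$ samples \citep{EHKV89}.
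\end{proof}

\end{document}
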